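# Modular Nested Sequents beyond Quasi-transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marin and Padhiar gave a modular cut-free nested sequent system for the quasi-transitivity axioms $\Diamond^nA\supset\Diamond A$, as a first step towards one for all path axioms $\Diamond^nA\supset\Box^l\Diamond A$. We determine how far their theorem extends. It holds, still with one rule per axiom, after adding seriality and all path axioms with $n\le l$. No further path axiom can then be added, whichever sound rules with the subformula property are used on ordinary nested sequents. More generally, we characterise the sets of path axioms that contain all quasi-transitivity axioms and have a modular system of this kind.

## 1 Introduction

A Hilbert system for a modal logic is assembled one axiom at a time. A proof formalism is *modular* when its cut-free systems can be assembled in the same way: each axiom brings its own rules, and every combination of them is complete. Labelled sequents achieve this for many logics by naming worlds [12]. It is harder to achieve with nested sequents [2, 13], which stay within the modal language. For the axioms $\mathsf{d,t,b,4,5}$ the question was taken up by Brünnler and Straßburger [3]. Marin and Straßburger [10] settled it by combining logical and structural rules.

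Goré, Postniece and Tiu [4] gave cut-free nested systems for all sets of *path axioms* $\Diamond^nA\supset\Box^l\Diamond A$. Their propagation rules depend on a completion of the whole set of axioms. They also gave modular structural rules, which use brackets for the converse modality. Recently, Lyon [7] and Lyon and Orlandelli [8] obtained uniform syntactic cut-elimination for intuitionistic and quantified versions of these logics. Their systems are modular in a different sense, since the side conditions refer to a grammar generated by all the axioms present.

Marin and Padhiar [9] proposed to find systems for path axioms in which the rules of one axiom never depend on the others. They did so for the quasi-transitivity axioms, where $l=0$ and $n\ge2$, with a single rule for each axiom.

We find the exact extent of this programme above their class, for sound rules with the subformula property (Definition 4).

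* Their theorem extends to seriality and all path axioms with $n\le l$, with one rule per axiom (Theorem 13). This covers their logics and the whole modal cube.
* This class of path axioms is maximal, so the class of all path axioms has no modular system (Corollary 21).
* A set of path axioms containing all quasi-transitivity axioms has a modular system exactly when it passes a simple test on the exponents (Theorem 20).

The negative results concern ordinary nested sequents, without labels, converse brackets or cuts. The positive results are proved semantically. They give admissibility of cut, but no cut-reduction procedure.

Section 2 fixes the definitions. Section 3 presents the system with one rule per axiom, and Section 4 proves the classification.

## 2 Preliminaries

**Definition 1.** *Formulas* are built from variables and negated variables by $\wedge,\vee,\Box,\Diamond$. The negation $\bar A$ is given by duality. We put $A\supset B:=\bar A\vee B$, and $\bot:=p_0\wedge\bar p_0$ for a fixed variable $p_0$.

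**Definition 2.** For $l,n\ge0$, the path axiom $\mathsf p_{l,n}$ and its frame condition are
$$\Diamond^nA\supset\Box^l\Diamond A,\qquad\qquad uR^lw\ \text{ and }\ uR^nv\ \Longrightarrow\ wRv .$$
We disregard the tautology $\mathsf p_{0,1}$. The other path axioms are of three kinds:

* *quasi-transitive*: $\mathsf 4^n:=\mathsf p_{0,n}$ with $n\ge2$;
* *returning*: $n\le l$, for example $\mathsf t=\mathsf p_{0,0}$, $\mathsf b=\mathsf p_{1,0}$ and $\mathsf 5=\mathsf p_{1,1}$;
* *crossing*: $1\le l<n$.

The *period* of $\mathsf p_{l,n}$ is $|n-l-1|$. The axiom $\mathsf d$ is $\Box A\supset\Diamond A$, and its frame condition is seriality.

By an *axiom* we mean a path axiom or $\mathsf d$. For a set $X$ of axioms, an *$X$-frame* is a frame satisfying their conditions, and an *$X$-model* is a model on such a frame. We use the standard theorem that $\mathsf K+X\vdash A$ iff $A$ is true at all worlds of all $X$-models [6, 1].

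**Definition 3.** A *nested sequent* is a finite multiset of formulas and bracketed nested sequents. Its formula is given by
$$\mathrm{form}(\varnothing)=\bot,\qquad \mathrm{form}(A,\Gamma)=A\vee\mathrm{form}(\Gamma),\qquad \mathrm{form}(\Gamma,[\Delta])=\mathrm{form}(\Gamma)\vee\Box\,\mathrm{form}(\Delta).$$
We view a sequent as a finite tree whose nodes carry formulas. We write $x\to y$ if $y$ is a child of $x$, and $x\to^k y$ if $y$ is $k$ steps below $x$. The depth of $x$ is $|x|$, and the root has depth $0$.

A *refutation* of $\Gamma$ in a model is a map $f$ from nodes to worlds such that $x\to y$ implies $f(x)Rf(y)$, and all formulas at $x$ are false at $f(x)$. Thus $\mathrm{form}(\Gamma)$ is false at a world iff some refutation sends the root to that world.

As usual, $\Gamma\{\ \}$ is a sequent with a hole. The system $\mathsf{nK}$ has the following rules.
$$\frac{}{\Gamma\{p,\bar p\}}\quad\frac{\Gamma\{A,B\}}{\Gamma\{A\vee B\}}\quad\frac{\Gamma\{A\}\quad\Gamma\{B\}}{\Gamma\{A\wedge B\}}\quad\frac{\Gamma\{[A]\}}{\Gamma\{\Box A\}}\quad\frac{\Gamma\{\Diamond A,[A,\Delta]\}}{\Gamma\{\Diamond A,[\Delta]\}}$$

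**Definition 4.** A *rule* is any set of inferences with finitely many premisses. It is *analytic* if every formula in a premiss is a subformula of a formula in the conclusion. It is *sound* for a class of models if, in each of them, the conclusion is true everywhere whenever the premisses are.

A *modular system* for a set $\mathcal C$ of axioms consists of

* a set $\mathsf N_0$ of analytic rules that are sound for all models, and
* for each $a\in\mathcal C$, a set $\mathsf N_a$ of analytic rules that are sound for $\{a\}$-models,

such that, for every $X\subseteq\mathcal C$, the system $\mathsf N_0\cup\bigcup_{a\in X}\mathsf N_a$ proves all theorems of $\mathsf K+X$.

The rules need not be schematic, local or finite in number. The soundness requirement is mild. Suppose a calculus is sound and complete for the sequents of $\mathsf K+a$, and its rules allow an arbitrary extra formula at the root. Taking that formula to be the negation of the conjunction of the premisses shows that each rule is sound for $\{a\}$-models.

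## 3 Cut-free Completeness

Throughout this section, $X$ is a set of axioms none of which is crossing. Let $P$ be the set of its returning axioms, and let $Q=\{k-1:\mathsf 4^k\in X\}$. We write $\langle Q\rangle$ for the set of finite sums of elements of $Q$, including $0$.

### 3.1 Rules and Saturation

We describe a rule by saying what its premiss adds to its conclusion. The paths mentioned in a rule may overlap.

**Definition 5.**

* $\Diamond_{l,n}$, for $n\ge1$: if $u\to^lw$, $u\to^{n-1}z$ and $\Diamond B$ is at $w$, add $\Diamond B$ at $z$.
* $\boxtimes_{l,n}$, for $n\le l$: if $u\to^lw$, $u\to^nv$ and $u\to^kz$ with $n\le k\le l$, add at $z$ the whole subtree rooted at $v$, enclosed in $l+1-k$ brackets.
* $\mathsf d$: add an empty child to a node.

The system $\mathsf{nK}_X$ extends $\mathsf{nK}$ by $\Diamond_{0,n}$ for each $\mathsf 4^n\in X$, by $\boxtimes_{l,n}$ for each $\mathsf p_{l,n}\in P$, and by $\mathsf d$ if $\mathsf d\in X$.

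The rule $\Diamond_{0,n}$ is the rule $\Diamond_{\mathsf 4n}$ of [9]. For $k=l$, the rule $\boxtimes_{l,n}$ is a copying version of the structural rules of [2, 3, 9] and of the shift rule of [7, 8]. For instance, $\boxtimes_{0,0}$ infers $\Gamma\{\Sigma\}$ from $\Gamma\{\Sigma,[\Sigma]\}$. The instances with $k<l$ serve to lengthen short branches.

**Proposition 6.** *These rules are analytic. The rules $\Diamond_{l,n}$ and $\boxtimes_{l,n}$ are sound for $\{\mathsf p_{l,n}\}$-models, and $\mathsf d$ is sound for serial models.*

*Proof.* Analyticity and the case of $\mathsf d$ are immediate. Let $f$ refute the conclusion of one of the other rules.

For $\Diamond_{l,n}$, every successor of $f(z)$ is a successor of $f(w)$. So $f$ also refutes the premiss.

For $\boxtimes_{l,n}$, let $u_0R\cdots Ru_l$ be the image of the path from $u$ to $w$. The frame condition gives $u_lRu_n$, so $u_l$ lies on a cycle. It also gives $u_lRf(v')$, where $v'$ is $n$ steps below $u$ on the path to $z$. Hence $f(z)$ is reachable from a cycle, and so is the endpoint of a path of length $l$.

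Since $n\le l$, the endpoint of any path of length $l$ has a successor, which is again such an endpoint. Therefore $f(z)R^{l-k}w'$ for some $w'$. Then $f(u)R^lw'$, so $w'Rf(v)$, and $f$ extends to a refutation of the premiss. ∎

For a set $\mu$ of formulas, put $\mu^\Diamond=\{B:\Diamond B\in\mu\}$.

**Definition 7.** A *Hintikka structure* is a frame with a set $\lambda(x)$ of formulas at each world $x$, called its *label*, such that:

* **(H1)** No label contains a variable and its negation. A label containing a disjunction contains both disjuncts. A label containing a conjunction other than $\bot$ contains one conjunct.
* **(H2)** If $\Box B\in\lambda(x)$, then $B\in\lambda(y)$ for some successor $y$ of $x$.
* **(H3)** If $xRy$, then $\lambda(x)^\Diamond\subseteq\lambda(y)$.

Make a variable $p$ true at $x$ iff $\bar p\in\lambda(x)$. By induction on formulas, every member of $\lambda(x)$ is then false at $x$.

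In a labelled tree, $y'$ is a *copy* of $y$ if $\lambda(y)\subseteq\lambda(y')$. A path $y_0\to\dots\to y_j$ is *repeated under* $w$ if there is a path $w\to y'_0\to\dots\to y'_j$ in which each $y_i'$ is a copy of $y_i$.

The next lemma is the usual proof-search construction (compare [2]).

**Lemma 8 (Saturation).** *If $\Gamma$ is unprovable in $\mathsf{nK}_X$, there is a possibly infinite labelled tree $T$ with the following properties.*

* **(S1)** *$(T,\to)$ is a Hintikka structure. Its labels are sets of subformulas of $\mathrm{form}(\Gamma)$, and the label of the root contains $\mathrm{form}(\Gamma)$.*
* **(S2)** *If $q\in Q$, $x\to^qz$ and $\Diamond B\in\lambda(x)$, then $\Diamond B\in\lambda(z)$.*
* **(S3)** *If $\mathsf d\in X$, every node has a child.*
* **(S4)** *If $\mathsf p_{l,n}\in P$, $u\to^lw$ and $u\to^nv$, then every finite path starting at $v$ is repeated under $w$, and $v\to^{l-n}v'$ for some $v'$.*

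*Proof.* Starting from $\Gamma$, apply rules bottom-up, always moving to an unprovable premiss. A *task* is a rule with a choice of nodes and, where relevant, a principal formula. There are countably many tasks. Schedule each of them infinitely often, skipping it when it is not applicable.

Label each node with all formulas that have occurred at it so far. A node created by copying starts with the label of its original. Initially, also put in the label of each node the formula of its subtree, together with the partial disjunctions and disjuncts from which that formula is built.

At every stage, each member of a label other than $\bot$ is either present at its node or already decomposed as (H1) and (H2) require. Copying preserves this, since whole subtrees are copied. Literals and $\Diamond$-formulas in a label are always present at its node, so no label contains a complementary pair.

Let $T$ be the union of these labelled trees. The scheduling gives (S1)–(S3). For (S4), labels increase within a finite set, so the nodes of a finite path have their final labels from some stage on. A later use of $\boxtimes_{l,n}$ with $z=w$ repeats that path. A use with $z=v$ supplies $v'$. ∎

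Fix such a tree $T$. Call a Hintikka structure *good for $X$* if its frame is an $X$-frame and one of its labels includes the root label of $T$. A good structure yields an $X$-model refuting $\Gamma$. All our structures will use labels of $T$, so (H1) is automatic.

Define
$$xR_Qy\quad\text{iff}\quad x\to^{1+s}y\ \text{ for some }s\in\langle Q\rangle .$$
By (S1) and (S2), $(T,R_Q)$ is a Hintikka structure. It is serial if $\mathsf d\in X$. It satisfies each $\mathsf 4^k\in X$, since a path of $k$ edges covers a distance $1+(k-1)+s$ with $s\in\langle Q\rangle$.

### 3.2 Copies and Clusters

Call a node *live* if it has descendants at every distance. Ancestors of live nodes are live.

**Lemma 9 (Transport).** *Let $\mathsf p_{l,n}\in P$ have period $c=l-n+1$.*

1. *If $u\to^lw$ and $u\to^ky$ with $k\ge n$, then $y$ has a copy of depth $|y|+c$ strictly below $w$.*
2. *Every node of depth at least $l$ is live.*
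3. *If $l\ge1$, $|z|\ge l$ and $|y|\ge n$, then $y$ has a copy $y'$ strictly below $z$ with $|y'|\equiv|y|\pmod c$.*

*Proof.* (1) Let $v$ be $n$ steps below $u$ on the path to $y$. By (S4), the path from $v$ to $y$ is repeated under $w$.

(2) Taking $y=w$ in (1) shows that every node of depth at least $l$ has a child.

(3) We use induction on $|z|$. If $|z|=l$, apply (1) with $u$ the root and $w=z$. Otherwise, $y$ has a copy $y'$ of the right residue strictly below the parent of $z$. Put $s=\max(n,1)$, so that $s\le l$, and let $u\to^sz$. Then $y'$ is at least $n$ steps below $u$. By (2), there is $w$ at or below $z$ with $u\to^lw$. Apply (1) to $y'$. ∎

The next lemma replaces the completion of the set of axioms. It shows that rules with different periods cooperate, although none of them refers to the others.

**Lemma 10.** *Suppose that $T$ has nodes of every depth, and that either $P\not\subseteq\{\mathsf t,\mathsf b\}$, or $\mathsf b\in P$ and $Q\neq\emptyset$. Let $m=\min\{n:\mathsf p_{l,n}\in P\}$, and let $g$ be the greatest common divisor of the periods of the path axioms in $X$. Then:*

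* **(C1)** *$g$ divides all these periods, and $m\le n$ for all $\mathsf p_{l,n}\in P$.*
* **(C2)** *Every node of depth $m$ is live.*
* **(C3)** *If $|x|,|y|\ge m$, $|y|\equiv|x|+1\pmod g$ and $\Diamond B\in\lambda(x)$, then $y$ has a copy $y'$ with $B\in\lambda(y')$, $|y'|\ge m$ and $|y'|\equiv|y|\pmod g$.*

*Proof.* (C1) holds by definition. For (C2), take $\mathsf p_{l',m}\in P$. By (S4) with $u$ the root, every node of depth $m$ has a descendant of depth $l'$ or is itself of that depth. Such a node is live by Lemma 9(2).

For (C3), fix $\mathsf p_{l,n}\in P\setminus\{\mathsf t,\mathsf b\}$ if this set is nonempty, and otherwise take $\mathsf p_{l,n}=\mathsf b$. Let $c$ be its period. We may replace $y$ by any copy, and $x$ by any node containing $\Diamond B$, provided that the depths remain at least $m$ and keep their residues modulo $g$.

*Step 1: we may assume $|x|\ge l$ and $|y|=|x|+1$.* Choose finitely many path axioms of $X$, including $\mathsf p_{l,n}$, whose periods have greatest common divisor $g$. Let $D$ be the largest first index among them. By Lemma 9(1) for $\mathsf p_{l',m}$, with $u$ the root, both $x$ and $y$ have arbitrarily deep copies with the same residues. So assume $|x|\ge D$.

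If $\Diamond B$ occurs at a depth $j\ge D$, it also occurs at depth $j+e$ for each chosen period $e$. For a returning axiom this is Lemma 9(1). For a quasi-transitivity axiom it follows from Lemma 9(2) and (S2).

Every sufficiently large multiple of $g$ is a sum of chosen periods. Take $y$ deep enough that $|y|-|x|-1$ is such a sum, and then replace $x$ by a node of depth $|y|-1$ containing $\Diamond B$.

*Step 2: we may assume $x\to^{1+kc}y$ for some $k\ge0$.* This is Lemma 9(3) with $z=x$.

*Step 3: the case $\mathsf p_{l,n}=\mathsf b$.* Here $c=2$ and there is some $q\in Q$. By Lemma 9(1), with $u$ the parent of $y$ and $w=y$, the node $y$ has a copy two steps below itself. We may therefore increase $k$ until $q$ divides it. Then $B\in\lambda(y)$ by (S2) and (H3).

*Step 4: the case $\mathsf p_{l,n}\ne\mathsf b$.* Now $n\ge1$ or $l\ge2$. If $k=0$, then $B\in\lambda(y)$ by (H3). So it suffices to lower a positive $k$ by one.

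Write $x_i$ for the node of depth $|x|+i$ on the path from the root to $y$, so that $x_0=x$. Apply Lemma 9(1) with $u=x_{-n}$ and $w=x_{c-1}$. It gives a copy $x'$ of $x$ that is a child of $x_{c-1}$.

Put $s=\max(n,1)$, $u=x_{c-s}$ and $z=x_{c+1-n}$. Then $u\to^sx'$, and $z$ is $s+1-n$ steps below $u$. This number is $1$ if $n\ge1$ and $2$ if $n=0$, so it is at most $l$. The node $y$ is live, hence so is $z$. Thus there is $w$ at or below $z$ with $u\to^lw$.

By Lemma 9(1), $x'$ has a copy $x''$ below $w$, of depth $|x|+2c$. Since $2c-(c+1-n)=l$, we have
$$z\to^lx''\qquad\text{and}\qquad z\to^nx_{c+1}.$$
By (S4), the path from $x_{c+1}$ to $y$ is repeated under $x''$. Hence $x''\to^{1+(k-1)c}y'$ for a copy $y'$ of $y$. The depths of $x''$ and $y'$ have the required residues. ∎

We now collapse the deep part of $T$ to a cluster. Collapses of this kind are familiar from work on the complexity of Horn modal logics [5, 11].

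**Definition 11.** Let $m\ge0$ and $g\ge1$. A node is *outer* if its depth is less than $m$, and *inner* otherwise. A *cluster point* is a pair $(\mu,i)$, where $i\in\mathbb Z/g$ and $\mu$ is maximal under inclusion among the labels of inner nodes of depth congruent to $i$. Its label is $\mu$ and its *rank* is $i$. The rank of an outer node is its depth modulo $g$.

The worlds of $\mathcal H(m,g)$ are the outer nodes and the cluster points. Its edges are:

* the $R_Q$-edges between outer nodes;
* all edges from a cluster point of rank $i$ to one of rank $i+1$;
* an edge from an outer node $x$ to $(\mu,i)$ whenever $x$ is live, $i\equiv|x|+1$ and $\lambda(x)^\Diamond\subseteq\mu$.

**Lemma 12.** *Suppose that $T$ has nodes of every depth and that $(m,g)$ satisfies (C1)–(C3). Then $\mathcal H(m,g)$ is good for $X$. Moreover,*
$$\lambda(x)^\Diamond\subseteq\nu\quad\text{for every inner node }x\text{ and cluster point }(\nu,i)\text{ with }i\equiv|x|+1.\tag{$*$}$$

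*Proof.* For $(*)$, apply (C3) to an inner node $y$ with label $\nu$ and depth congruent to $i$. By maximality, the resulting copy also has label $\nu$.

Condition (H3) follows from $(*)$ and the definition of the edges. For (H2), the label of every inner node is included in that of a cluster point of the corresponding rank. An outer node with an inner child is live by (C2), so it sees such a point for that child. Hence every child of a node supplies a successor of the corresponding world, with a label at least as large. This gives (H2), and gives seriality if $\mathsf d\in X$. The root label is included in the label of some world for the same reason.

Every edge raises the rank by one, by (C1). Edges between outer nodes increase depth, and no edge leaves the cluster. So every path of length at least $m$ ends in the cluster.

Let $\mathsf p_{l,n}\in P$, $uR^lw$ and $uR^nv$. Both $w$ and $v$ are cluster points. The rank of $v$ minus that of $w$ is $n-l\equiv1\pmod g$, so $wRv$.

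Let $\mathsf 4^k\in X$ and $xR^ky$. The rank of $y$ is that of $x$ plus one. If both are cluster points, or both are outer, then $xRy$. Otherwise $x$ is outer and $y$ is a cluster point. The last outer node on the path is live, so $x$ is live. By (S2), the $\Diamond$-formulas of $x$ belong to an inner node whose distance from $x$ is a multiple of $k-1$. Now $(*)$ gives $xRy$. ∎

### 3.3 Completeness Theorem

**Theorem 13.** *Let $X$ be any set of axioms among $\mathsf d$, the $\mathsf 4^n$, and the $\mathsf p_{l,n}$ with $n\le l$. For every nested sequent $\Gamma$,*
$$\mathsf K+X\vdash\mathrm{form}(\Gamma)\quad\text{iff}\quad\mathsf{nK}_X\vdash\Gamma .$$

*Proof.* Soundness follows from Proposition 6 and the soundness of $\mathsf{nK}$. For completeness, let $\Gamma$ be unprovable and take $T$ from Lemma 8. We construct a structure that is good for $X$.

*Case I: there is no $\mathsf p_{l,n}\in P$ for which $T$ has a node of depth $l$.* The axioms of $P$ hold vacuously in $(T,R_Q)$, so this structure is good.

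In the remaining cases, $T$ has nodes of every depth by Lemma 9(2).

*Case II: $P=\{\mathsf t\}$.* The worlds are the maximal labels of $T$. Put $\mu R\nu$ if $\mu^\Diamond\subseteq\nu$ and, when $Q\ne\emptyset$, all $\Diamond$-formulas of $\mu$ belong to $\nu$. Then (H3) holds, and $R$ is transitive when $Q\neq\emptyset$.

By (S4), every node has a child that is a copy of it. A node with maximal label $\mu$ thus has a child with label $\mu$. Hence $\mu^\Diamond\subseteq\mu$, and $R$ is reflexive.

For (H2), let $\Box B\in\mu=\lambda(x)$ and take a child $y$ of $x$ containing $B$. If $Q\ne\emptyset$, choose $q\in Q$ and replace $y$ by a copy $q-1$ steps below it. By (S2), this copy contains the $\Diamond$-formulas of $x$. In either case, any maximal label including $\lambda(y)$ is a successor of $\mu$ containing $B$.

*Case III: $\mathsf b\in P\subseteq\{\mathsf t,\mathsf b\}$ and $Q=\emptyset$.* Every path $x_0\to\dots\to x_k$ has a *reversal* $x_k\to x'_{k-1}\to\dots\to x'_0$, where $x_i'$ is a copy of $x_i$. Indeed, by induction there is a reversal starting at $x_{k-1}$, and by (S4) it is repeated under $x_k$.

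Say that a path $x_0\to\dots\to x_k$ *realises* a sequence of sets $\mu_0\cdots\mu_k$ if $\mu_i\subseteq\lambda(x_i)$ for all $i$. The worlds are the nonempty sequences $\mu_0\cdots\mu_k$ in which each $\mu_j$ is maximal among the sets $\nu$ such that $\mu_0\cdots\mu_{j-1}\nu$ is realised. A path realising a world has exactly the labels $\mu_i$.

Label a world by its last entry. Relate each world to its one-step extensions in both directions, and add all loops if $\mathsf t\in P$. Every child of the last node of a realising path supplies an extension whose label includes that of the child. This gives (H2), and gives seriality if $\mathsf d\in X$. Condition (H3) holds for edges leading to extensions.

For the opposite edges, let $x_0\to\dots\to x_k$ realise $\mu_0\cdots\mu_k$ with $k\ge1$, and take a reversal. The label of $x'_{k-1}$ includes $\mu_{k-1}\cup\mu_k^\Diamond$. Reversing $x'_{k-1}\to\dots\to x'_0$ shows that $\mu_0\cdots\mu_{k-2}(\mu_{k-1}\cup\mu_k^\Diamond)$ is realised. By maximality, $\mu_k^\Diamond\subseteq\mu_{k-1}$.

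For loops, use (S4) for $\mathsf t$ to repeat the reversal under $x_k$. The first node of the repetition includes $\mu_k\cup\mu_k^\Diamond$. Reversing again gives $\mu_k^\Diamond\subseteq\mu_k$ by maximality.

In Cases II and III, any maximal label including the root label gives a world, so both structures are good.

*Case IV: otherwise.* Lemma 10 applies, and Lemma 12 gives a good structure. ∎

**Corollary 14.** *For $X$ as in Theorem 13, the cut rule, which infers $\Gamma\{\varnothing\}$ from $\Gamma\{A\}$ and $\Gamma\{\bar A\}$, is admissible in $\mathsf{nK}_X$.*

*Proof.* Cut preserves validity. ∎

## 4 Modularity

Theorem 13 gives a modular system for all non-crossing axioms. It remains to decide when crossing axioms can be included.

### 4.1 Obstructions

The idea is to give each axiom its own model, in such a way that the sequents available in an analytic proof cannot distinguish these models.

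Write $p$ for $p_0$, and let $\mathcal F$ be the set of formulas built from $p,\bar p,\Diamond p$ by $\wedge,\vee,\Box$. It is closed under subformulas. It also contains $\mathrm{form}(\Gamma)$ whenever it contains all formulas of $\Gamma$.

**Lemma 15.** *Let $W$ be a set with a valuation, relations $R^-\subseteq R^+$, and a reflexive relation $\preceq$. Suppose that:*

1. *$\Diamond p$ is true at the same worlds under $R^-$ and under $R^+$;*
2. *if $v\preceq w$, then $v$ and $w$ agree on $p$ and on $\Diamond p$;*
3. *if $v\preceq w$ and $wR^+w'$, then $vR^-v'$ for some $v'\preceq w'$;*
4. *each $a\in X$ has its frame condition satisfied by some $R_a$ with $R^-\subseteq R_a\subseteq R^+$;*
5. *some theorem $A\in\mathcal F$ of $\mathsf K+X$ is false at some world under $R^-$.*

*Then no set of axioms including $X$ has a modular system.*

*Proof.* Let $R$ and $R'$ lie between $R^-$ and $R^+$, and let $v\preceq w$. By induction on $F\in\mathcal F$, if $F$ is false at $w$ under $R$, then it is false at $v$ under $R'$. The base cases use (1) and (2), and the case of $\Box$ uses (3). Taking $v=w$, we see that all these relations give the same truth values to $\mathcal F$.

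A modular system would prove $A$ from $\mathsf N_0$ and the $\mathsf N_a$ with $a\in X$. By analyticity, the formula of every sequent in the proof belongs to $\mathcal F$. We show by induction on the proof that each such formula is true everywhere in all the models above. For a rule of $\mathsf N_a$, apply its soundness in $(W,R_a)$. For a rule of $\mathsf N_0$, apply its soundness in $(W,R^-)$. So $A$ is true everywhere, contradicting (5). ∎

**Proposition 16.** *If $\mathsf p_{l,n}$ is crossing and $n\ne l+2$, then no set containing $\mathsf p_{l,n}$ and all quasi-transitivity axioms has a modular system.*

*Proof.* Put $\delta=n-l-1$. Let $q=2$ if $\delta=0$, and $q=\delta$ otherwise, so that $q\ge2$ and $q\mid\delta$. Put $h=n+q-1$, and let $N>h$ be a multiple of $q$. We take
$$X=\{\mathsf p_{l,n},\mathsf 4^{q+1},\mathsf 4^N\},\qquad A=\Box^h(\bar p\vee\Diamond p).$$

Let $x_0R\cdots Rx_h$ be a path in an $X$-frame. Since $h-l=\delta+q$ is a multiple of $q$ and $l\ge1$, the axiom $\mathsf 4^{q+1}$ gives $x_0R^lx_h$. So $x_hRx_n$, and hence $x_hR^qx_h$. Now $\mathsf 4^N$ gives $x_hRx_h$. Thus $A$ is a theorem of $\mathsf K+X$.

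Let $W=\{0,\dots,h\}$, with congruences taken modulo $q$, and make $p$ true at $i$ iff $i\equiv h$. Define
$$iR^-j\iff j=i+1,\qquad iR^+j\iff i<j\text{ and }j\equiv i+1,\qquad i\preceq j\iff i\le j\text{ and }i\equiv j .$$
Under both relations, $\Diamond p$ is true exactly at the $i\equiv h-1$, since these differ from $h$. Conditions (1)–(3) of Lemma 15 follow. The formula $A$ is false at $0$.

The relation $R^+$ satisfies $\mathsf 4^{q+1}$, and it satisfies $\mathsf 4^N$ vacuously. If $\delta=0$, then $R^-$ satisfies $\mathsf p_{l,n}$.

If $\delta\ge2$, add to $R^-$ the *long edges* $(i,i+1+\delta)$ with $i\ge l$ and $i+1+\delta\le h$. They belong to $R^+$. A path of length $n$ contains no long edge, since $n+\delta>h$. No path contains two, since $l+2\delta+2>h$. So $uR^nv$ and $uR^lw$ imply $v=u+n$ and $w\in\{u+l,\ u+l+\delta\}$. In both cases $wRv$. ∎

For example, take the axioms $\Diamond\Diamond A\supset\Box\Diamond A$, $\mathsf 4^3$ and $\mathsf 4^4$. Together they prove $\Box^3(p\supset\Diamond p)$, but no union of analytic rules that are sound for the individual axioms proves it.

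**Proposition 17.** *If $\mathsf p_{l,n}$ is crossing and $n'<n<l'$, then no set including $X=\{\mathsf p_{l,n},\mathsf 4^2,\mathsf p_{l',n'}\}$ has a modular system.*

*Proof.* Put $A=\Box^{n-1}(\bar p\vee\Diamond p\vee\Box p)$. If $A$ fails in an $X$-model, there is a path $x_0R\cdots Rx_n$ with $p$ true and $\Diamond p$ false at $x_{n-1}$. Transitivity gives $x_0R^lx_n$, so $x_nRx_n$. Hence $x_0R^{l'}x_n$, and so $x_nRx_{n'}$. Thus $x_{n-1}$ lies on a cycle and is reflexive, a contradiction. So $A$ is a theorem of $\mathsf K+X$.

Let $W$ consist of the pairs
$$(j,\alpha)\ \ (0\le j\le n-2),\qquad(j,\beta)\ \ (0\le j\le n-1),\qquad(j,\gamma)\ \ (0\le j\le n).$$
Call $j$ the *level* and the second component the *type*. Make $p$ true exactly at type $\beta$. Put
$$(j,\tau)\,R^+\,(j',\tau')\iff j<j'\ \text{ and }\ (\tau=\alpha\text{ or }\tau'=\gamma),$$
and let $R^-$ consist of those edges with $j'=j+1$. Let $v\preceq w$ if they have the same type and the level of $v$ is at most that of $w$.

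Under both relations, $\Diamond p$ is true exactly at type $\alpha$. Conditions (1)–(3) of Lemma 15 follow. The formula $A$ is false at $(0,\alpha)$, as witnessed by a path through $(n-1,\beta)$ to $(n,\gamma)$.

The relation $R^+$ is transitive, and it satisfies $\mathsf p_{l',n'}$ vacuously. For $\mathsf p_{l,n}$, add to $R^-$ all edges from level $l$ to $(n,\gamma)$. A path of length $n$ then runs from level $0$ to $(n,\gamma)$, and a path of length $l$ from level $0$ ends at level $l$. So the frame condition holds. ∎

### 4.2 The Remaining Axioms

The crossing axioms not covered by Proposition 16 are $\mathsf e_n:=\mathsf p_{n-2,n}$ for $n\ge3$. We show that Proposition 17 describes the only obstruction to including them.

**Lemma 18.** *Every $\{\mathsf e_n\}$-frame satisfies $\mathsf p_{k,j}$ for all $k\ge n-2$ and $j\ge n+1$.*

*Proof.* Put $l=n-2$. On any path $y_0R\cdots Ry_n$ we have $y_lRy_n$. Hence $R^n\subseteq R^{n-1}$, and so $R^j\subseteq R^{n+1}\subseteq R^n$.

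Suppose $uR^jv$, and take a path $u=y_0R\cdots Ry_{n+1}=v$. Since $uR^nv$, we have $y_lRv$. So $y_1R^lv$ and $y_1R^nv$, which gives $vRv$.

Now let $u=x_0R\cdots Rx_k$. We have $x_lRv$. If $x_iRv$ with $l\le i<k$, then $x_{i+1-l}R^lv$, and the loop at $v$ gives $x_{i+1-l}R^nv$. Also $x_{i+1-l}R^lx_{i+1}$, so $x_{i+1}Rv$. By induction, $x_kRv$. ∎

We keep the rules of Section 3 and give each $\mathsf 4^k$ one more:

* $\mathsf{lift}_k$: if $u\to^kv$ and $\Diamond B$ is at $v$, add $[\Diamond B]$ at $u$.

To $\mathsf e_n$ we assign the following rules:

* $\Diamond_{n-2,n}$ and $\boxtimes_{n+1,n+1}$;
* $\Diamond_{k,n+2}$ for $n-2\le k\le n$;
* $\mathsf d_n$: if $u\to^kw$ with $n-2\le k\le n$, and $u\to^{n+1}v$, add an empty child to $w$;
* $\mathsf{leaf}$: given a node $x$ and a formula $\Diamond B$ present at some node, one premiss adds an empty child to $x$ and the other adds $\Diamond B$ at $x$.

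All these rules are analytic. The rule $\mathsf{lift}_k$ is sound for $\mathsf 4^k$ by its frame condition. The rule $\mathsf{leaf}$ is sound for all models, since $\Diamond B$ is false at a world without successors. The other rules are sound for $\mathsf e_n$ by Proposition 6 and Lemma 18.

**Proposition 19.** *Let $\mathcal C$ be a set of axioms in which every crossing axiom is some $\mathsf e_n$. Suppose there are no $\mathsf e_n,\mathsf p_{l',n'}\in\mathcal C$ with $n'<n<l'$. Then $\mathsf{nK}$ and the rules above form a modular system for $\mathcal C$.*

*Proof.* Let $X\subseteq\mathcal C$. If $X$ has no crossing axiom, use Theorem 13. Otherwise let $n$ be least with $\mathsf e_n\in X$, and put $l=n-2$. Let $X'$ consist of $\mathsf p_{n+1,n+1}$ and the non-crossing axioms of $X$.

Given an unprovable sequent, run the construction of Lemma 8 with the additional rules also scheduled. They only add material, so the resulting tree $T$ satisfies (S1)–(S4) for $X'$ and is closed under these rules. By Lemma 18, it suffices to find a structure that is good for $\mathsf e_n$ and the non-crossing axioms of $X$.

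We will use the following consequence of $\Diamond_{l,n}$, with $u$ the root, and (H3):

> (†) If $\Diamond B$ occurs at depth $l$, then $B$ belongs to every node of depth $n$.

*Case I: $T$ has no node of depth $n+1$.* Then $\mathsf d\notin X$. By Lemma 9(2), every returning $\mathsf p_{l',n'}\in X$ has $l'$ greater than the height of $T$. If this height is less than $n$, then $(T,R_Q)$ is good. So suppose the height is $n$. Then $l'>n$, and the hypothesis on $\mathcal C$ gives $n'\ge n$.

*(a) Suppose $2\in\langle Q\rangle$.* Let $\Diamond B$ occur anywhere in $T$. By $\mathsf{leaf}$, it occurs at depth $n$. One use of $\mathsf{lift}_3$, or two of $\mathsf{lift}_2$, puts it at depth $l$. By (†), $B$ belongs to all nodes of depth $n$.

We may therefore add to $R_Q$ an edge from every node to every node of depth $n$, preserving (H3). Every path of length at least $n$ now ends at depth $n$. So $\mathsf e_n$ and the returning axioms hold. A path ending at a smaller depth is an $R_Q$-path, so the quasi-transitivity axioms hold too.

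*(b) Suppose $2\notin\langle Q\rangle$*, so that all elements of $Q$ are at least $3$. Add to $R_Q$ an edge from $x$ to every node of depth $n$ whenever $x\to^sw$ for some $s\in\langle Q\rangle$ and some $w$ of depth $l$. This preserves (H3), by (S2) and (†).

All edges increase depth, so the returning axioms hold vacuously. A new edge can only be the last edge of a path. If it ends a path of length $k$ from $x$, with $\mathsf 4^k\in X$, then $x$ also meets the condition for new edges. So $\mathsf 4^k$ holds.

A path of length $n$ runs from the root to depth $n$. Every edge is a tree edge, or starts at depth $l$, or increases depth by at least $4$. A path of length $l$ from the root has no edge of the last kind, since $l+3>n$. So it consists of tree edges and ends at depth $l$. Hence $\mathsf e_n$ holds.

*Case II: $T$ has a node of depth $n+1$.* By Lemma 9(2), $T$ has nodes of every depth. Lemma 10 applies to $X'$, with $g=1$ and some $m\le n+1$. Thus $\mathcal H(m,1)$ is good for $X'$.

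By $\mathsf d_n$ and Lemma 9(2), every node of depth at least $l$ is live. By the rules $\Diamond_{k,n+2}$, each $\Diamond$-formula of such a node also occurs at depth at least $n+1$. By $(*)$ we obtain:

> (‡) Every cluster point, and every outer node of depth at least $l$, sees all cluster points.

Every path of length $l$ ends at a world covered by (‡).

*(a) Suppose $m\le n$.* Every path of length $n$ ends in the cluster, so (‡) gives $\mathsf e_n$.

*(b) Suppose $m=n+1$ and $Q\ne\emptyset$.* We show that $(n,1)$ also satisfies (C1)–(C3). The argument of (a) then applies to $\mathcal H(n,1)$. Conditions (C1) and (C2) are clear.

For (C3), let $|x|,|y|\ge n$ and $\Diamond B\in\lambda(x)$. Then $\Diamond B$ occurs at depth at least $n+1$. If $|y|\ge n+1$, use (C3) for $(n+1,1)$. If $|y|=n$, choose $q\in Q$. By Lemma 9(1) for $\mathsf p_{n+1,n+1}$, the formula $\Diamond B$ occurs at all sufficiently large depths, including one congruent to $l$ modulo $q$. Repeated use of $\mathsf{lift}_{q+1}$ puts it at depth $l$. So $B\in\lambda(y)$ by (†).

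*(c) Suppose $m=n+1$ and $Q=\emptyset$.* In $\mathcal H(m,1)$, delete the edges from depths less than $l$ into the cluster, and add all edges from depth $l$ to depth $n$.

Nodes of depth less than $l$ have only outer children, so (H2) and seriality are unaffected. Condition (H3) is preserved by (†), and (‡) remains true. Paths of length at least $m$ still end in the cluster, so the returning axioms still hold.

Finally, let $uR^lw$ and $uR^nv$. If $v$ is a cluster point, then $wRv$ by (‡). Otherwise $u$ is the root and $|v|=n$. Then $|w|=l$, so again $wRv$. ∎

### 4.3 Classification Theorem

**Theorem 20.** *Let $\mathcal C$ be a set of path axioms, with or without $\mathsf d$, that contains every $\mathsf 4^n$. The following are equivalent.*

1. *$\mathcal C$ has a modular system.*
2. *$\mathcal C$ has a modular system with base $\mathsf{nK}$ in which each axiom receives finitely many of the rules of Sections 3.1 and 4.2.*
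3. *Every crossing $\mathsf p_{l,n}\in\mathcal C$ satisfies $n=l+2$, and for each such axiom there is no $\mathsf p_{l',n'}\in\mathcal C$ with $n'<n<l'$.*

*If $\mathcal C$ has no crossing axiom, one rule per axiom suffices.*

*Proof.* Clearly (2) implies (1). Propositions 16 and 17 show that (1) implies (3). Proposition 19 shows that (3) implies (2). The last claim is Theorem 13. ∎

**Corollary 21.** *The quasi-transitive and returning axioms form a maximal set of path axioms with a modular system. In particular, the set of all path axioms has none.*

*Proof.* This set has a modular system by Theorem 13. Any other path axiom $\mathsf p_{l,n}$ is crossing, and Proposition 17 applies to it together with $\mathsf 4^2$ and $\mathsf p_{n+1,0}$. ∎

## References

[1] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[2] K. Brünnler. Deep sequent systems for modal logic. *Archive for Mathematical Logic* 48, 2009.

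[3] K. Brünnler and L. Straßburger. Modular sequent systems for modal logic. *TABLEAUX*, 2009.

[4] R. Goré, L. Postniece and A. Tiu. On the correspondence between display postulates and deep inference in nested sequent calculi for tense logics. *Logical Methods in Computer Science* 7(2), 2011.

[5] E. Hemaspaandra and H. Schnoor. On the complexity of elementary modal logics. arXiv:0802.1884, 2008.

[6] E. J. Lemmon and D. Scott. *An Introduction to Modal Logic*. Blackwell, 1977.

[7] T. S. Lyon. Nested sequents for intuitionistic multi-modal logics: modularity, cut-elimination, and undecidability. arXiv:2511.22174, 2025.

[8] T. S. Lyon and E. Orlandelli. Nested sequents for Horn-characterizable quantified modal logics with equality via reachability rules. arXiv:2604.18403, 2026.

[9] S. Marin and P. Padhiar. Nested sequents for quasi-transitive modal logics. arXiv:2406.09300, 2024.

[10] S. Marin and L. Straßburger. Label-free modular systems for classical and intuitionistic modal logics. *Advances in Modal Logic* 10, 387–406, 2014.

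[11] J. Michaliszyn and J. Otop. Decidable elementary modal logics. *LICS*, 2012.

[12] S. Negri. Proof analysis in modal logic. *Journal of Philosophical Logic* 34, 2005.

[13] F. Poggiolesi. *Gentzen Calculi for Modal Propositional Logic*. Springer, 2011.
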